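# Feature Learning below Width $n^2/d$: Exact Risk of Bayesian and Minimum-Entropy Networks via Mean-field Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic predictor of KL-regularized one-hidden-layer networks trained on $n$ points of the $d$-dimensional sphere, with $n$ a non-integer power of $d$ and an arbitrary target. One formula covers both the standard finite-width Bayesian network and the mean-field network that interpolates noisy labels with least relative entropy: the test residual is the projection of the target onto an explicit convex set. It follows that the posterior mean agrees with its Gaussian process limit for every target when the width is much larger than $n^2/d$, and that this order is necessary. For multi-index targets we obtain the exact threshold, the learning curve, and a range of widths in which overfitting is benign and the network learns functions that the Gaussian process cannot.

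## 1 Introduction

A network with Gaussian weights becomes a Gaussian process (GP) as its width $N$ grows (Neal, 1996), and on a fixed training set the posterior converges too (Hron et al., 2020). This limit is tractable, but it does not learn features. With $d^\ell\ll n\ll d^{\ell+1}$ samples on the sphere, it recovers only the part of the target of degree at most $\ell$ (Ghorbani et al., 2021).

Two questions arise when the width, sample size and dimension grow together. How wide must the network be for the GP description to hold? What does it predict when it is narrower? Theories of the proportional regime measure finite-width effects by $n/N$, which suggests that $N\gg n$ is enough. Other calculations in statistical physics predict transitions at which neurons specialize to the target. To our knowledge, neither the location of such a transition nor the predictor beyond it has been rigorously determined for nonlinear networks with $n\gg d$.

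We answer both questions through a convex problem over probability measures. A transport inequality splits each near-minimizer into a kernel part, which memorizes the noise, and a part of low complexity, which learns features. A dual certificate then identifies both parts. Our results are the following.

- We find the asymptotic predictor for arbitrary targets, at finite width and in the mean-field limit, including exact interpolation (Theorem 1).
- We prove that the GP description holds for all targets if and only if $N\gg n^2/d$, and we give the threshold for a given target (Corollaries 1 and 2).
- For multi-index targets we reduce the risk to a problem that does not involve $d$ (Theorem 2). For a Bayesian ReLU network learning one ReLU neuron, the excess risk is asymptotically
$$\kappa\,\min\Big\{1,\ \Big(1+\frac\tau\kappa\Big)^2\frac{Nd}{n^2}\Big\},$$
where $\tau$ is the variance of the likelihood and $\kappa=\frac14-\frac1{2\pi}$ for $d\ll n\ll d^2$ (Corollary 3).

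## 2 Preliminaries

**Notation:** Limits are taken as $d\to\infty$. The Euclidean norm is $|\cdot|$. The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2$ of its law. The training inputs are the rows of $X$, and the labels form the vector $\mathbf y$. We write $f(X)=(f(x_i))_{i\le n}$ and $\|f\|_X=|f(X)|/\sqrt n$.

A neuron is $\sigma_w(x)=\sigma(w\cdot x)$, and the prior on $w$ is $\pi=\mathcal N(0,I_d/d)$. For a probability measure $\nu$ we set $\mathrm{KL}(\nu)=\mathrm{KL}(\nu\|\pi)$ and $\sigma_\nu=\int\sigma_w\,\nu(\mathrm dw)$. The coefficients of $\sigma$ in the orthonormal Hermite basis are $\mu_0,\mu_1,\dots$

### 2.1 Problem formulation

Fix an output scale $\gamma>0$ and a parameter $\tau\ge0$. Let $m_0=\mathcal N(0,1)\otimes\pi$ be the prior on a pair $(a,w)$. We study two learning algorithms.

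**Finite width ($N<\infty$):** The posterior has density, with respect to $m_0^{\otimes N}$, proportional to
$$\exp\Big(-\frac{N}{2\gamma^2\tau}\,|\mathbf y-f_{a,W}(X)|^2\Big),\qquad f_{a,W}=\frac\gamma N\sum_{j=1}^Na_j\sigma_{w_j}.\tag{1}$$
The predictor $\hat f$ is the posterior mean of $f_{a,W}$. The choice $\gamma^2=N$ gives the standard Bayesian network with likelihood variance $\tau$.

**Mean field ($N=\infty$):** Put $f_m=\gamma\int a\,\sigma_w\,m(\mathrm da,\mathrm dw)$ and
$$\mathcal V(m)=\frac1{2\tau}|\mathbf y-f_m(X)|^2+\gamma^2\,\mathrm{KL}(m\|m_0).\tag{2}$$
The predictor is $\hat f=f_{\hat m}$, where $\hat m$ is any measure with $\mathcal V(\hat m)\le\inf\mathcal V+1$. When $\tau=0$, the first term is read as the constraint $f_m(X)=\mathbf y$. This is minimum-entropy interpolation.

In both cases, draw one neuron $(a,w)$ from the trained model. Let $\hat\nu$ be the law of $w$ and $\hat\beta(w)=\gamma\,\mathbb E[a\mid w]$. Then $\hat f=f_{\hat\nu,\hat\beta}$, where $f_{\nu,\beta}=\int\beta\,\sigma_w\,\mathrm d\nu$. We analyze both algorithms through
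$$J(\nu,\beta)=\frac1{2\tau}|\mathbf y-f_{\nu,\beta}(X)|^2+\frac12\int\beta^2\,\mathrm d\nu+\gamma^2\,\mathrm{KL}(\nu).\tag{3}$$
Minimizing (3) with $\nu=\pi$ fixed gives the GP posterior mean $f_{\rm GP}$.

**Assumption 1 (Data).** The pairs $(x_i,y_i)$ are i.i.d. copies of $(x,y)$, and $\sup_d\mathbb E|y|^q<\infty$ for every $q$. For some integer $\ell\ge1$ and some $\delta>0$, we have $d^{\ell+\delta}\le n\le d^{\ell+1-\delta}$.

The target $f_*(x)=\mathbb E[y\mid x]$ may depend on $d$ in any way. The noise level is $\varsigma^2=\mathbb E(y-f_*(x))^2$, and the excess risk is $\|\hat f-f_*\|^2$.

**Assumption 2 (Activation).** The function $\sigma$ is fixed, $L$-Lipschitz and not affine, and $\sigma'$ has bounded variation. For each $k\le\ell$, either $\mu_k\ne0$ or $\mu_k=\mu_{k+2}=\mu_{k+4}=\dots=0$.

ReLU and erf satisfy this for every $\ell$.

**Assumption 3 (Scales).** We have $n\,d^{\ell-1+\delta}\le\gamma^2\le N\le\infty$ and $1/N\le\tau\le1/\delta$.

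Since $\delta$ may be decreased, this allows every $\gamma^2$ of order $n^2/d$ or larger, and a polynomial range below it. For $\ell=1$ the lower bound is just $\gamma^2\ge nd^\delta$. Assumptions 1–3 are in force throughout.

Let $S=\{k\le\ell:\mu_k\neq0\}$, and let $\mathcal P$ be the span of the spherical harmonics with degree in $S$. We write $P$ and $P^\perp$ for the projections onto $\mathcal P$ and $\mathcal P^\perp$, and set
$$\kappa=\sum_{j>\ell}\mu_j^2>0,\qquad\bar\kappa=\kappa+\tau .$$

### 2.2 Related works

**Wide Bayesian networks:** Trevisan (2023) gives rates for the GP approximation of the posterior, with constants that depend on the training set. Li and Sompolinsky (2021) and Hanin and Zlokapa (2023) treat joint limits for linear networks. Pacelli et al. (2023) treat nonlinear networks with $N\propto n$ under a Gaussian equivalence ansatz. Camilli et al. (2023) and Nguyen and Barbier (2026) study Bayes-optimal teacher–student models. Specialization and adaptive kernels are derived by physics methods in Rubin et al. (2024), van Meegen and Sompolinsky (2025) and Lauditi et al. (2025). Closest to our threshold, Rubin et al. (2025) obtain the sample size $n\asymp\sqrt{Nd}$ for specialization by a heuristic scaling argument.

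**KL-regularized mean-field networks:** Objective (2) is the free energy of noisy gradient descent (Mei et al., 2018). Its statistical properties are studied by Aminian et al. (2023), Mousavi-Hosseini et al. (2025) and Shang et al. (2026). Tzen and Raginsky (2020) and Chen et al. (2020) analyze its kernel regime. The latter use Talagrand's inequality to keep the trained measure near the prior, and we use the same inequality beyond that regime.

**Interpolation:** The fact that the high-degree part of a kernel acts as an additional ridge $\kappa$ is known from kernel regression (Ghorbani et al., 2021). Bartlett et al. (2021) survey the resulting decomposition of an interpolator into a simple part and a spiky part. We prove such a decomposition in which the simple part learns features.

## 3 Test Error Via Duality

This section defines the limiting predictor and shows that every pair $(\nu,\beta)$ with a small enough objective is close to it. The proofs are in Appendix B.

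**Definition 1.** The *price* of a measure is $\omega(\nu)=\sqrt{2+2\,\mathrm{KL}(\nu)}$. For $h\in L^2$, let
$$[h]=\sup_{\nu:\ \mathrm{KL}(\nu)<\infty}\frac{|\langle h,\sigma_\nu\rangle|}{\omega(\nu)} .$$
Define the closed convex set
$$\mathcal C=\{h\in\mathcal P^\perp:[h]\le t\},\qquad t=\bar\kappa\gamma/n .$$
Let $h_*$ be the $L^2$ projection of $f_*$ onto $\mathcal C$, and let $g_*=f_*-h_*$.

**Remark 1.** Let $G_h(w)=\langle h,\sigma_w\rangle$. By the variational formula for entropy, as in Bobkov and Götze (1999), $[h]$ is the least $s$ such that
$$\int e^{zG_h}\,\mathrm d\pi\le e^{1+s^2z^2/2}\quad\text{for all }z\in\mathbb R.\tag{4}$$
Thus $\mathcal C$ consists of the functions in $\mathcal P^\perp$ whose correlation with a random neuron is sub-Gaussian at scale $t$.

A *combination* is a finite formal sum $g=\sum_j\alpha_j\sigma_{\nu_j}$ with $\alpha_j\neq0$ and $\mathrm{KL}(\nu_j)<\infty$. Its cost is $\Omega(g)=\sum_j|\alpha_j|\,\omega(\nu_j)$. Define
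$$V=\frac{\varsigma^2+2\langle h_*,f_*\rangle-\|h_*\|^2}{2\bar\kappa},\qquad V(g)=\frac{\varsigma^2+\|P^\perp(f_*-g)\|^2}{2\bar\kappa}+\frac\gamma n\,\Omega(g).$$

**Lemma 1.**

1. For $h\in\mathcal P^\perp$, we have $[h]\le L\|h\|/\sqrt d$.
2. We have $V=\inf_gV(g)$, and every combination satisfies $\|P^\perp(f_*-g)-h_*\|^2\le2\bar\kappa\,(V(g)-V)$.

So $g_*$ solves a population Lasso in which $\mathcal P$ is unpenalized and each neuron distribution is priced by its entropy.

**Proposition 1.** Let $(\nu,\beta)$ be any data-dependent pair with $J(\nu,\beta)\le nV+o_{\mathbb P}(n)$. Then $\|f_{\nu,\beta}-g_*\|=o_{\mathbb P}(1)$, and
$$\frac1n|\mathbf y-f_{\nu,\beta}(X)|^2=\frac{\tau^2}{\bar\kappa^2}\big(\varsigma^2+\|h_*\|^2\big)+o_{\mathbb P}(1).\tag{5}$$

## 4 Bayesian and Minimum-Entropy Networks

We now show that both algorithms meet the hypothesis of Proposition 1. The proofs are in Appendix C.

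### 4.1 The predictor

**Proposition 2.** Let $g$ be a deterministic sequence of combinations with $V(g)=O(1)$. If $N<\infty$ and $\sigma$ is unbounded, suppose also that $\max_j\mathrm{KL}(\nu_j)=O(d)$. Then $J(\hat\nu,\hat\beta)\le nV(g)+o_{\mathbb P}(n)$.

**Theorem 1 (Asymptotic predictor).** Suppose that $N=\infty$, or that $\sigma$ is bounded, or that $\liminf\gamma^2d/n^2>0$. Then
$$\|\hat f-(f_*-h_*)\|\to0\quad\text{in probability}.$$
In particular, the excess risk is $\|h_*\|^2+o_{\mathbb P}(1)$. The training error is given by (5), and $\mathrm{KL}(\hat\nu)=O_{\mathbb P}(n/\gamma^2)$.

**Remark 2.** Since $n/\gamma^2\to0$, the law of a hidden weight vector approaches the prior in total variation. This happens even when the predictions differ from those of the GP at leading order.

### 4.2 The critical width

**Corollary 1.** In the setting of Theorem 1, let $\gamma_c=n\,[P^\perp f_*]/\bar\kappa$. Then
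$$\|\hat f-f_{\rm GP}\|=\operatorname{dist}(P^\perp f_*,\mathcal C)+o_{\mathbb P}(1).$$
This distance is zero if $\gamma\ge\gamma_c$. Otherwise it is at least $\bar\kappa\sqrt d\,(\gamma_c-\gamma)/(Ln)$.

For the standard Bayesian network, the critical width is therefore
$$N_c=\frac{n^2\,[P^\perp f_*]^2}{(\kappa+\tau)^2}\le\frac{L^2\|f_*\|^2}{(\kappa+\tau)^2}\cdot\frac{n^2}{d}.$$
Whenever $N_c$ has order $n^2/d$, the GP description holds at width $N_c$ and fails at width $(1-\epsilon)N_c$, for every fixed $\epsilon\in(0,1)$.

### 4.3 Discussion

Table 1 shows the three regimes for the targets of Section 5 that the network can approximate.

*Table 1: The standard Bayesian network ($\gamma^2=N$) on a fixed multi-index target.*

| Width | Predictor | Excess risk |
|---|---|---|
| $nd^{\ell-1+\delta}\le N\ll n^2/d$ | $f_*$ | $0$ |
| $N\asymp n^2/d$ | $f_*-h_*$ | $\lVert h_*\rVert^2$ |
| $N\gg n^2/d$ | $Pf_*$, as for the GP | $\lVert P^\perp f_*\rVert^2$ |

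**Comparison to previous works:** We have $n/N\to0$ in every row, so this ratio does not determine whether the GP description is valid. The order of the threshold agrees with the heuristic of Rubin et al. (2025). Aligning $M$ neurons costs about $Md$ in log prior probability, and their readouts cost about $N/M$. The best total is about $\sqrt{Nd}$, against a likelihood gain of order $n$. Proposition 1 proves that no other configuration does better, and it yields the constant and the predictor. Compared with generalization bounds for (2), Theorem 1 gives the risk itself and applies at $\tau=0$ with noisy labels.

## 5 Application

Let $f_*(x)=\varphi(U^\top x)$, where $U\in\mathbb R^{d\times d_0}$ has orthonormal columns, and $d_0$ and $\varphi$ are fixed. Let $\mathsf G$ be the standard Gaussian measure on $\mathbb R^{d_0}$. Let $\mathsf P^\perp$ remove the Hermite components with degree in $S$. For $v\in\mathbb R^{d_0}$, $s>0$ and $Z\sim\mathcal N(0,1)$, define
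$$\bar\sigma_{v,s}(z)=\mathbb E\,\sigma(v\cdot z+sZ),\qquad I(v,s)=\tfrac12(|v|^2+s^2-1)-\log s .$$
For $\lambda\geq0$, let $h_\lambda$ be the projection of $\varphi$, in $L^2(\mathsf G)$, onto
$$\mathsf C_\lambda=\Big\{h:\ \mathsf P^\perp h=h,\ \ |\langle h,\bar\sigma_{v,s}\rangle_{\mathsf G}|\le\lambda\sqrt{2I(v,s)}\ \text{ for all }v,s\Big\}.$$

**Theorem 2 (Multi-index targets).** Suppose that $\bar\kappa\gamma\sqrt d/n\to\lambda\in[0,\infty)$. If $\lambda=0$, suppose that $\varphi$ lies in the closed span of the $\bar\sigma_{v,s}$, so that $h_0=0$. Then
$$\|\hat f-(\varphi-h_\lambda)(U^\top\cdot)\|\to0\quad\text{and}\quad\|\hat f-f_*\|^2\to\|h_\lambda\|_{\mathsf G}^2$$
in probability.

**Remark 3 (Benign overfitting).** The span condition holds for every teacher $\varphi=\sum_j\alpha_j\sigma(v_j\cdot z)$, by letting $s\to0$. It holds for all $\varphi$ when no $\mu_j$ vanishes, by the Hermite expansion on $|v|^2+s^2=1$. For such targets, minimum-entropy interpolation of noisy labels is consistent with $n=d^{1+\epsilon}$ samples, for any fixed $\epsilon\in(0,1)$ and a suitable $\gamma$. On the same data the GP learns at most the affine part of the target.

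**Corollary 2.** The convergence $\|\hat f-f_{\rm GP}\|=o_{\mathbb P}(1)$ holds for all data distributions satisfying Assumption 1 if and only if $\gamma^2d/n^2\to\infty$.

**Corollary 3 (ReLU).** If $\sigma$ is the ReLU and $f_*(x)=\sigma(u\cdot x)$ with $|u|=1$, then
$$\|\hat f-f_*\|^2=\kappa\min\Big\{1,\ \Big(1+\frac\tau\kappa\Big)^2\frac{\gamma^2d}{n^2}\Big\}+o_{\mathbb P}(1).$$

The proofs are in Appendix D.

## 6 Conclusions and Future Works

A wide Bayesian network leaves its GP limit at width of order $n^2/d$, and below that width its predictor solves a population Lasso with entropic prices. Our results concern the posterior mean and make no claim about the time needed to sample it. They do not cover $n\asymp d^\ell$, or widths between $n$ and $nd^{\ell-1}$ when $\ell\ge2$. These cases and deeper networks remain open.

## Appendix A: Technical Preliminaries

The constants $c,C$ do not depend on $d$. Put $R=1+n/(\gamma\sqrt d)$. Assumptions 1 and 3 give
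$$R^2d^\ell/n\le4d^{-\delta},\qquad n/\gamma^2\le d^{-\delta}.\tag{6}$$

Let $D_k$ be the dimension of the space of spherical harmonics of degree $k$. It is nondecreasing in $k$, and $D_k\asymp d^k$ for fixed $k$. The projection onto this space has kernel $D_kQ_k(x\cdot x'/d)$, where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$. Let $\mathbf Q_k=(Q_k(x_i\cdot x_{i'}/d))_{i,i'}$. We use the following known facts.

- **(F1)** (Talagrand, 1996.) There is a coupling of $w\sim\nu$ and $w_0\sim\pi$ with $\mathbb E|w-w_0|^2\le2\,\mathrm{KL}(\nu)/d$.
- **(F2)** (Gibbs variational principle.) For any reference probability measure $\pi_0$, $\log\int e^F\mathrm d\pi_0=\sup_\nu\{\int F\,\mathrm d\nu-\mathrm{KL}(\nu\|\pi_0)\}$, with maximizer proportional to $e^F\pi_0$.
- **(F3)** (Hypercontractivity; Beckner, 1992, for the sphere.) Under a Gaussian measure or the uniform measure on a sphere, a polynomial $p$ of degree at most $k$ satisfies $\|p\|_q\le(q-1)^{k/2}\|p\|_2$ for $q\geq2$.
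- **(F4)** (Ghorbani et al., 2021, Proposition 3.) If $k$ is fixed and $n\le d^{k-\delta}$, then $\mathbb E\|\mathbf Q_k-I\|_{\rm op}\to0$.
- **(F5)** (Srebro et al., 2010, Theorem 1, for the square loss.) Consider a class of functions bounded by $B$ whose Rademacher average on any $n$ points is at most $\mathfrak R$. With probability at least $1-1/n$, all its members satisfy $\|\phi\|^2\le2\|\phi\|_X^2+C(\mathfrak R^2+B^2/n)\log^3n$.

### A.1 The prior kernel

Let $\psi(x)\in\mathbb R^D$ list an orthonormal basis of $\mathcal P$ made of harmonics. Then $|\psi(x)|^2=D=O(d^\ell)$. Let $\Psi$ have rows $\psi(x_i)$. Put
$$\Phi(w)=\sigma_w(X),\qquad\Phi^\perp(w)=(P^\perp\sigma_w)(X),\qquad K=\int\Phi\Phi^\top\mathrm d\pi .$$

**Lemma 2.** Statements 1–3 hold on events whose probability tends to one. Statement 4 is deterministic.

1. $\|\Psi^\top\Psi/n-I\|_{\rm op}=o(1)$ and $\|X\|_{\rm op}\le2\sqrt n$.
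2. $K=\Psi\Lambda\Psi^\top+K^\perp$. Here $\Lambda$ is diagonal with entries of order $d^{-k}$ in degree $k$, $K^\perp=\int\Phi^\perp(\Phi^\perp)^\top\mathrm d\pi=\int\Phi^\perp\Phi^\top\mathrm d\pi$, and $\|K^\perp-\kappa I\|_{\rm op}=o(1)$.
3. Let $\mathcal H=\{r^\top\Phi:r^\top Kr\le1\}\cup\{r^\top\Phi^\perp:|r|\le1\}$. Every $F\in\mathcal H$ satisfies $\int F^2\mathbf 1_{|F|>T}\,\mathrm d\pi\le\epsilon(T)$, where $\epsilon(T)$ does not depend on $d$ and tends to zero as $T\to\infty$.
4. For $h\in\mathcal P^\perp$ and $q\ge2$, $\|G_h\|_{L^q(\pi)}\le C_q\,d^{-(\ell+1)/2}\|h\|$.

*Proof.* (1) The vectors $\psi(x)$ and $x$ are isotropic with squared norms $O(d^\ell)$, so the matrix Chernoff inequality applies.

(2) Write $\rho=x\cdot x'/d$. Then $\int\sigma_w(x)\sigma_w(x')\,\mathrm d\pi=\sum_j\mu_j^2\rho^j$, where the $j$th term comes from Hermite degree $j$ in $w$. Expand $\rho^j=\sum_kc_{jk}Q_k(\rho)$. The $c_{jk}$ are nonnegative because $\rho^j$ is a positive semidefinite kernel. They sum to one over $k$, they vanish unless $j-k\in\{0,2,4,\dots\}$, and $c_{jj}\to1$.

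The kernel therefore equals $\sum_k\xi_kQ_k(\rho)$, where $\xi_k=\sum_j\mu_j^2c_{jk}\to\mu_k^2$. Its eigenvalue in degree $k$ is $\xi_k/D_k$, and it commutes with $P$. Assumption 2 gives $\xi_k=0$ for $k\le\ell$ outside $S$. This yields the decomposition, with $K^\perp=\sum_{k>\ell}\xi_k\mathbf Q_k$ and $\sum_{k>\ell}\xi_k\to\kappa$.

For $\ell<k<2\ell+2$ we apply (F4). For $k\ge2\ell+2$ we have $\mathbb E\|\mathbf Q_k-I\|_F^2\le n^2/D_k$, which tends to zero uniformly in $k$. Hence $\mathbb E\|K^\perp-\kappa I\|_{\rm op}\to0$.

(3) With probability tending to one, $\rho_{ii'}=x_i\cdot x_{i'}/d$ has modulus at most $d^{-1/3}$ for all $i\ne i'$. The matrix $(\rho_{ii'}^j)$ then has norm at most $2$ for all $j\ge3(\ell+1)$.

Fix $k_0\ge3(\ell+1)$ and write $F=F_1+F_2$, where $F_1$ is the part of Hermite degree at most $k_0$. For $F=r^\top\Phi$,
$$\|F_2\|_2^2=\sum_{j>k_0}\mu_j^2\sum_{i,i'}r_ir_{i'}\rho_{ii'}^j\le2|r|^2\sum_{j>k_0}\mu_j^2 .$$
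For $F=r^\top\Phi^\perp$, the terms with $k\in S$ are deleted from the expansion of $\rho^j$, which can only decrease the sum. By (2), $|r|$ and $\|F\|_2$ are bounded on $\mathcal H$. By (F3) and Chebyshev's inequality,
$$\|F\mathbf 1_{|F|>T}\|_2\le\|F_2\|_2+\|F_1\|_4\,\pi(|F|>T)^{1/4}\le\|F_2\|_2+C3^{k_0/2}T^{-1/2}.$$
Choose $k_0$ large and then $T$ large.

(4) Let $\|h\|=1$. The eigenvalues found in (2) give the claim for $q=2$. Split $G_h=F_1+F_2$ as above. Then (F3) gives the claim for $F_1$.

By the Schur test, $\|F_2\|_2^2\le C\,\mathbb E|\rho|^{k_0}\le Cd^{-k_0/2}$. Since $|G_h(w)|\le C(1+|w|)$, we also have $\|F_2\|_{2q}\le C$. Interpolation gives $\|F_2\|_q\le Cd^{-k_0/(4(q-1))}$, and it suffices to take $k_0\ge2q(\ell+1)$. ∎

### A.2 A class of low complexity

Let $\mathcal B$ be the set of mixtures, under arbitrary probability measures, of the functions $x\mapsto\mathbf 1_E(x)\,u\cdot x$, where $E$ is a closed half-space and $|u|\le1$. Since $\sigma'$ has bounded variation, $\sigma'(w\cdot x)$ is a signed mixture of half-space indicators with bounded total mass. Integrating along the segment from $w'$ to $w$ gives
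$$\sigma_w-\sigma_{w'}\in C|w-w'|\,\mathcal B.\tag{7}$$
Every $b\in\mathcal B$ satisfies $\|b\|_q\le C_q$, and $\|b\|_X\le2$ on the events of Lemma 2.

Call a deterministic sequence of functions $\zeta(x,y)$ *moderate* if $\|\zeta\|_2=O(1)$ and $\|\zeta\|_q=O(R)$ for every $q$. We write $\zeta_i=\zeta(x_i,y_i)$.

**Lemma 3.** Let $\zeta,\zeta'$ be moderate and let $C_0$ be fixed.

1. $\frac1n\sum_i\zeta_i\zeta_i'=\mathbb E\zeta\zeta'+o_{\mathbb P}(1)$.
2. $\sup_{b\in\mathcal B}\big|\frac1n\sum_i\zeta_ib(x_i)-\mathbb E\zeta b\big|=o_{\mathbb P}(1/R)$.
3. Uniformly over $\phi\in\mathcal P+C_0R\,\mathcal B$ with $\|\phi\|_X\le1$, we have $\|\phi\|\le2\|\phi\|_X+o_{\mathbb P}(1)$.

*Proof.* Put $B=Rd^{\delta/4}$ and $T=\log d$.

(1) For large $q$, (6) gives $\mathbb E\zeta^4\le B^2\,\mathbb E\zeta^2+B^{4-q}\,\mathbb E|\zeta|^q=o(n)$. The same holds for $\zeta'$, and Chebyshev's inequality applies.

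(2) Let $\Gamma=\sup_{|u|\le1}\sum_i(|u\cdot x_i|-T)_+^2$. Since $\mathbb P(|u\cdot x|>s)\le2e^{-s^2/2}$, for large $d$ we have $\mathbb E\exp(\frac14(|u\cdot x|-T)_+^2)\le1+1/n$. The maximal inequality over a $1/n$-net of the unit ball gives $\mathbb E\Gamma\le Cd\log d$.

Half-spaces cut out at most $(n+1)^{d+1}$ subsets of the sample. Symmetrization and a $1/2$-net in $u$ therefore bound the expected supremum in (2) by
$$\frac{C\sqrt{d\log d}}{n}\ \mathbb E\,\Big\|\sum_i\zeta_i^2x_ix_i^\top\Big\|_{\rm op}^{1/2}.$$
The operator norm is at most $2T^2\sum_i\zeta_i^2+2\Gamma\max_i\zeta_i^2$. Also $\mathbb E\max_i\zeta_i^2\le C_qR^2n^{2/q}$ for every $q$. By Cauchy–Schwarz and (6), the display is at most $C\sqrt{d/n}\,\log^{3/2}d=o(1/R)$.

(3) Write $\phi=p+b$ with $p\in\mathcal P$ and $b\in C_0R\mathcal B$. Lemma 2(1) gives $\|p\|\le2\|p\|_X\le CR$.

Obtain $b'$ from $b$ by clipping each factor $u\cdot x$ to $[-T,T]$. Then $|b'|\le B$ for large $d$, $\|b-b'\|=o(1)$, and $\|b-b'\|_X\le C_0R\sqrt{\Gamma/n}=o_{\mathbb P}(1)$. Obtain $p'$ by clipping $p$ to $[-B,B]$. Then $\|p-p'\|=o(1)$ by (F3), and $|p'+b'|\le|p+b'|$ pointwise.

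The clipped polynomials and the clipped generators of $\mathcal B$ are VC-subgraph classes of dimension $O(D)$ and $O(d)$. Taking mixtures does not increase Rademacher averages. Hence the class of all $p'+b'$ has $\mathfrak R\le CB\sqrt{d^\ell/n}\le Cd^{-\delta/4}$, and (F5) gives the claim. ∎

## Appendix B: Proofs and details from Section 3

**Proof of Lemma 1.** (1) The function $G_h$ is $L\|h\|$-Lipschitz. Its $\pi$-mean is zero, since $\sigma_\pi=\mu_0\in\mathcal P$. Now apply (F1).

(2) On $\mathcal P^\perp$, the function $\phi\mapsto\inf\{t\,\Omega(g):P^\perp g=\phi\}$ is convex, and its conjugate is the indicator function of $\mathcal C$. Fenchel duality, with a continuous quadratic as the second function, gives
$$\inf_g\Big\{\tfrac12\|P^\perp(f_*-g)\|^2+t\,\Omega(g)\Big\}=\max_{h\in\mathcal C}\Big\{\langle h,f_*\rangle-\tfrac12\|h\|^2\Big\}.\tag{8}$$
The maximizer is $h_*$, so $V=\inf_gV(g)$.

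Put $e=P^\perp(f_*-g)$. Since $t\,\Omega(g)\ge\langle h_*,g\rangle=\langle h_*,f_*-e\rangle$, the objective on the left of (8) exceeds the maximum by at least $\frac12\|e-h_*\|^2$. ∎

**Lemma 4.** Let $g$ be a sequence of combinations with $V(g)=O(1)$, and put $\tilde g=Pf_*+P^\perp g$. Then $\gamma\,\Omega(g)=O(n)$, and $g=\mu_0\sum_j\alpha_j+b$ with $b\in CR\mathcal B$. Moreover $\tilde g\in\mathcal P+CR\mathcal B$, and both $y-\tilde g$ and $y-g_*$ are moderate.

*Proof.* The first claim is immediate. By (7) and (F1), $\sigma_\nu-\mu_0\in C\omega(\nu)d^{-1/2}\mathcal B$, which gives the second.

Hence $\tilde g=P(f_*-b)+b$, and (F3) gives $\|\tilde g\|_q=O(R)$. The bound on $V(g)$ gives $\|y-\tilde g\|_2=O(1)$. For each $d$, Lemma 1 shows that $g_*$ is an $L^2$ limit of functions $\tilde g$ with $V(g)\le V+1$. Since $V=O(1)$, Fatou's lemma transfers the bounds to $g_*$. ∎

**Proof of Proposition 1.** Write $f=f_{\nu,\beta}$. We work on the events of Lemma 2, and all asymptotic estimates hold in probability. The hypothesis gives $\int\beta^2\mathrm d\nu\le Cn$ and $\gamma^2\,\mathrm{KL}(\nu)\le Cn$. Let $\mathsf E$ denote expectation under the coupling $(w,w_0)$ of (F1), with the data fixed. Then
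$$\mathsf E|w-w_0|^2\le\frac{Cn}{\gamma^2d}\le\frac{CR^2}{n}.\tag{9}$$

*Step 1: the dual vector.* Put $\zeta=(y-g_*(x))/\bar\kappa$. It is moderate, and $\mathbb E[\zeta\mid x]=h_*/\bar\kappa\in\mathcal P^\perp$. Let $r$ be the projection of $\boldsymbol\zeta=(\zeta_i)$ onto the kernel of $\Psi^\top$.

Since $\mathbb E|\Psi^\top\boldsymbol\zeta|^2=nD\,\mathbb E\zeta^2$, we have $|r-\boldsymbol\zeta|=O(\sqrt D)=o(\sqrt n/R)$. Lemma 3(1) then gives
$$\frac{|r|^2}{n}=\frac{\varsigma^2+\|h_*\|^2}{\bar\kappa^2}+o(1),\qquad r^\top\mathbf y-\frac{\bar\kappa}2|r|^2=nV+o(n).\tag{10}$$

Define $H=r^\top\Phi$ and its population counterpart $A=nG_{h_*}/\bar\kappa$. By Lemma 2(2) and 2(4),
$$\int H^2\mathrm d\pi=\kappa|r|^2+o(n),\qquad\|A\|^2_{L^q(\pi)}\le C_qn^2d^{-\ell-1}=o(n).\tag{11}$$
By (7), Lemma 3(2) and the bound on $|r-\boldsymbol\zeta|$, the function $H-A$ is $o(n/R)$-Lipschitz. With (9) and (11), this yields
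$$\mathsf E\big(H(w)-H(w_0)-A(w)\big)^2=o(n).\tag{12}$$

*Step 2: the entropy controls $A$.* Put $Y=A/\gamma=G_{h_*}/t$. Since $[h_*]\le t$, (4) gives $\int e^{zY}\mathrm d\pi\le e^{1+z^2/2}$. Averaging over $z\sim\mathcal N(0,s)$ shows that $\int e^{sY^2/2}\mathrm d\pi\le e/\sqrt{1-s}$ for $s<1$. By (F2) and Hölder's inequality, with $q$ depending on $s$,
$$\frac s2\int Y^2\mathrm d\nu\le\mathrm{KL}(\nu)+\int Y^2e^{sY^2/2}\,\mathrm d\pi\le\mathrm{KL}(\nu)+C_s\|Y\|_{L^q(\pi)}^2 .$$
Multiply by $\gamma^2$ and use (11). Since $\gamma^2\,\mathrm{KL}(\nu)\le Cn$ and $s<1$ is arbitrary,
$$\frac12\int A^2\mathrm d\nu\le\gamma^2\,\mathrm{KL}(\nu)+o(n).\tag{13}$$

*Step 3: the cross terms vanish.* By (6) and Pinsker's inequality, $\|\nu-\pi\|_{\rm TV}\to0$. Thus
$$\int|A|\,\mathrm d\nu\le\int|A|\,\mathrm d\pi+\|A\|_{L^2(\nu)}\|\nu-\pi\|_{\rm TV}^{1/2}=o(\sqrt n).$$
For $F\in\mathcal H$ and any $T$, Lemma 2(3) gives $|\mathsf E[A(w)F(w_0)]|\le T\int|A|\,\mathrm d\nu+\|A\|_{L^2(\nu)}\,\epsilon(T)^{1/2}$. Therefore
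$$\sup_{F\in\mathcal H}\big|\mathsf E[A(w)F(w_0)]\big|=o(\sqrt n).\tag{14}$$
Apply (14) to $F=H/\|H\|_{L^2(\pi)}$. Together with (11)–(13), this gives
$$\frac12\int H^2\mathrm d\nu\le\frac\kappa2|r|^2+\gamma^2\,\mathrm{KL}(\nu)+o(n).\tag{15}$$

*Step 4: completing the squares.* Put $e=\mathbf y-f(X)$. Since $r^\top f(X)=\int\beta H\,\mathrm d\nu$,
$$J(\nu,\beta)=\Big[r^\top\mathbf y-\frac\tau2|r|^2-\frac12\int H^2\mathrm d\nu+\gamma^2\,\mathrm{KL}(\nu)\Big]+\frac{|e-\tau r|^2}{2\tau}+\frac12\int(\beta-H)^2\mathrm d\nu .$$
When $\tau=0$ we have $e=0$, and the middle term is omitted. By (10) and (15), the bracket is at least $nV-o(n)$. The hypothesis therefore forces
$$|e-\tau r|^2=o(n),\qquad\int(\beta-H)^2\mathrm d\nu=o(n).\tag{16}$$
The first estimate and (10) prove (5).

*Step 5: identifying the predictor.* Write $f=f_0+f_1$, where
$$f_0=\mathsf E[\beta(w)\sigma_{w_0}],\qquad f_1=\mathsf E[\beta(w)(\sigma_w-\sigma_{w_0})].$$
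By (7), (9) and Cauchy–Schwarz, $f_1\in CR\mathcal B$. By Lemma 2(4), $\|P^\perp f_0\|^2\le Cnd^{-\ell-1}\to0$.

On the training inputs, $(P^\perp f_0)(X)=\mathsf E[\beta(w)\Phi^\perp(w_0)]$. Take the inner product with an arbitrary unit vector. By (16), (12) and (14), replacing $\beta(w)$ by $H(w_0)$ changes it by $o(\sqrt n)$, uniformly in that vector. Hence
$$(P^\perp f_0)(X)=K^\perp r+o(\sqrt n)=\kappa r+o(\sqrt n).$$
So $\phi=f-P^\perp f_0$ belongs to $\mathcal P+CR\mathcal B$ and satisfies
$$\phi(X)=\mathbf y-\bar\kappa r+o(\sqrt n)=g_*(X)+o(\sqrt n).$$

By Lemmas 1 and 4, there is a deterministic $\tilde g\in\mathcal P+CR\mathcal B$ with $\|\tilde g-g_*\|\to0$. Markov's inequality gives $\|\tilde g-g_*\|_X\to0$, so $\|\phi-\tilde g\|_X\to0$. Lemma 3(3) then gives $\|\phi-\tilde g\|\to0$, and therefore $\|f-g_*\|\to0$. ∎

## Appendix C: Proofs and details from Section 4

### C.1 Proof of Proposition 2

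We again work on the events of Lemma 2, with estimates in probability.

*Step 1: a trial measure.* Put
$$\theta_j=\frac{|\alpha_j|}{\gamma\,\omega(\nu_j)},\qquad\beta_j=\frac{\alpha_j}{\theta_j},\qquad\theta=\sum_j\theta_j,\qquad\nu^\circ=(1-\theta)\pi+\sum_j\theta_j\nu_j .$$
Direct substitution gives
$$\frac12\sum_j\theta_j\beta_j^2=\gamma^2\sum_j\theta_j\big(1+\mathrm{KL}(\nu_j)\big)=\frac\gamma2\,\Omega(g).\tag{17}$$
Hence $\theta=O(n/\gamma^2)\to0$. By convexity, $\gamma^2\,\mathrm{KL}(\nu^\circ)\le\gamma\,\Omega(g)/2$.

Let $e=\mathbf y-g(X)$, and let $\mathbf c$ be the coefficient vector of $P(f_*-g)$ in the basis $\psi$. By Lemma 2(2),
$$e^\top(K+\tau)^{-1}e\le\mathbf c^\top\Lambda^{-1}\mathbf c+\frac{|e-\Psi\mathbf c|^2}{\bar\kappa-o(1)} .$$
Lemma 4 and (6) give $\mathbf c^\top\Lambda^{-1}\mathbf c\le C(n/\gamma)^2+CR^2d^\ell=o(n)$, where the first term accounts for the constant $\mu_0\sum_j\alpha_j$. Also $e-\Psi\mathbf c=\mathbf y-\tilde g(X)$. Lemma 3(1) therefore gives
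$$\tfrac12e^\top(K+\tau)^{-1}e+\gamma\,\Omega(g)\le nV(g)+o(n).\tag{18}$$

*Step 2: the case $N=\infty$.* Put $\nu_0=\pi$, $\theta_0=1-\theta$ and $\beta_0=\Phi^\top(K+\tau)^{-1}e/(1-\theta)$. Let $m^\circ$ be the mixture, with weights $\theta_j$ for $j\ge0$, of the laws under which $w\sim\nu_j$ and $a\mid w\sim\mathcal N(\beta_j/\gamma,1)$.

Its training residual is $\tau(K+\tau)^{-1}e$. Convexity of relative entropy and (17) give
$$\mathcal V(m^\circ)\le\frac{e^\top(K+\tau)^{-1}e}{2(1-\theta)}+\gamma\,\Omega(g).$$
A law with mean $z$ has relative entropy at least $z^2/2$ with respect to $\mathcal N(0,1)$. The chain rule thus gives $J(\hat\nu,\hat\beta)\le\mathcal V(\hat m)\le\mathcal V(m^\circ)+1$, and (18) finishes this case.

*Step 3: integrating out the readouts when $N<\infty$.* Put $\chi=N/\gamma^2\ge1$ and $K_W=\frac1N\sum_l\Phi(w_l)\Phi(w_l)^\top$. Define
$$\mathcal Q(W)=\min_{b\in\mathbb R^N}\Big\{\frac1{2\tau}\Big|\mathbf y-\frac1N\sum_lb_l\Phi(w_l)\Big|^2+\frac{|b|^2}{2N}\Big\},\qquad\Xi(W)=\frac12\log\frac{\det(K_W+\tau)}{\det(K+\tau)} .$$
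Gaussian integration in (1) shows that the posterior of $W$ is proportional to $e^{-\chi\mathcal Q-\Xi}\pi^{\otimes N}$. The conditional mean of $\gamma a$ given $W$ is the minimizer in $\mathcal Q(W)$.

Let $\mathcal K$ be the relative entropy of the posterior of $W$ with respect to $\pi^{\otimes N}$. Superadditivity gives $\mathcal K\ge N\,\mathrm{KL}(\hat\nu)$. Exchangeability and Jensen's inequality then yield
$$J(\hat\nu,\hat\beta)\le\mathbb E_{\rm post}\mathcal Q+\mathcal K/\chi .\tag{19}$$
Let $\mathbb E_\circ$ denote expectation under $(\nu^\circ)^{\otimes N}$. By (F2),
$$\chi\,\mathbb E_{\rm post}\mathcal Q+\mathbb E_{\rm post}\Xi+\mathcal K\le\chi\big(\mathbb E_\circ\mathcal Q+\gamma^2\,\mathrm{KL}(\nu^\circ)\big)+\mathbb E_\circ\Xi .\tag{20}$$

*Step 4: a lower tail bound.* This step follows the truncation method of Koltchinskii and Mendelson (2015). Fix $\epsilon\in(0,1/2)$. Draw $w_l\sim\pi$ independently, and keep each one independently with probability $1-o(1)$. Let $K_0$ be $1/N$ times the sum of $\Phi(w_l)\Phi(w_l)^\top$ over the kept neurons. We claim that
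$$K_0\succeq(1-\epsilon)K\quad\text{with probability at least }1-e^{-c_\epsilon N}.\tag{21}$$

By Lemma 2(3), there is a fixed $T$ such that $\int\min(F^2,T^2)\,\mathrm d\pi\ge1-\epsilon/2$ for every $F=r^\top\Phi$ with $r^\top Kr=1$. Consider the averages $\frac1N\sum_{l\text{ kept}}\min(F(w_l)^2,T^2)$. By symmetrization and contraction, their largest deviation from their means has expectation at most $CT\sqrt{n/N}=o(1)$. The bounded differences inequality now proves (21).

*Step 5: the determinants.* Apply (21) with all neurons kept. On that event $\Xi\ge-\epsilon n$. Since $\tau\ge1/N$ and $\operatorname{tr}K\le Cn$, we always have $\Xi\ge-\frac n2\log(1+CN)$. By (F2), the complementary event has posterior probability at most $(\mathcal K+1)/(c_\epsilon N)$. Since $n\log N/N\to0$,
$$\mathbb E_{\rm post}\Xi\ge-\epsilon n-o(1)(\mathcal K+1).\tag{22}$$

Next, $\int|\Phi|^2\mathrm d\nu_j\le Cn$ for every $j$. This is clear for bounded $\sigma$. Otherwise it follows from $|\Phi(w)|^2\le Cn(1+|w|^2)$, (F1) and $\mathrm{KL}(\nu_j)=O(d)$. Concavity of $\log\det$ and $K\succeq\kappa I/2$ give
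$$\mathbb E_\circ\Xi\le\tfrac12\operatorname{tr}\big[(K+\tau)^{-1}(\mathbb E_\circ K_W-K)\big]\le C\theta n=o(n).\tag{23}$$

*Step 6: the trial energy.* Generate each neuron of $\nu^\circ$ by first choosing its component. Give the neurons from component $j\ge1$ the readout $b_l=\beta_j$, and call their total output $g_W$. Then $\mathbb E_\circ g_W=g$, and by (17),
$$\mathbb E_\circ|g_W(X)-g(X)|^2\le\frac{Cn}N\sum_j\theta_j\beta_j^2=O(n^2/N)=o(n).$$

Optimizing the remaining readouts adds $\frac12e_W^\top(K_0+\tau)^{-1}e_W$ to the cost, where $e_W=\mathbf y-g_W(X)$ and $K_0$ is as in (21). When the event in (21) fails, we use $\mathcal Q\le|\mathbf y|^2/(2\tau)\le N|\mathbf y|^2$ instead. It follows that
$$\mathbb E_\circ\mathcal Q\le\frac\gamma2\,\Omega(g)+\frac{e^\top(K+\tau)^{-1}e}{2(1-\epsilon)}+o(n).$$
Insert this, (18), (22) and (23) into (20), and divide by $\chi\ge1$. By (19),
$$(1-o(1))\,J(\hat\nu,\hat\beta)\le\frac{nV(g)}{1-\epsilon}+\epsilon n+o(n).$$
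Since $\epsilon$ is arbitrary, the proof is complete. ∎

### C.2 Proof of Theorem 1

It suffices to show that $J(\hat\nu,\hat\beta)\le nV+o_{\mathbb P}(n)$. This gives the entropy bound directly, and the other claims by Proposition 1. If $N=\infty$ or $\sigma$ is bounded, it follows from Lemma 1 and Proposition 2.

In the remaining case we have $t\sqrt d\ge c$. Define $[\cdot]_M$ and $V_M$ by allowing only measures with $\mathrm{KL}(\nu)\le Md$. The duality (8) holds for this smaller family, so Proposition 2 gives $J(\hat\nu,\hat\beta)\le nV_M+o_{\mathbb P}(n)$ for each fixed $M$. We claim that
$$[h]\le[h]_M+\eta_M\|h\|/\sqrt d,\tag{24}$$
where $\eta_M$ does not depend on $d$ and tends to zero as $M\to\infty$. Given (24), dividing the maximizer that defines $V_M$ by $1+C\eta_M$ places it in $\mathcal C$. Then $V_M\le V+C\eta_M$, which finishes the proof.

To prove (24), note that $\sigma'$ has limits at $\pm\infty$. Hence there is a positively homogeneous $\sigma^\infty$ with $|\sigma(s)-\sigma^\infty(s)|\le\eta|s|+C_\eta$ for every $\eta>0$. Let $\|h\|=1$. Let $a$ be the maximum of $|\langle h,\sigma^\infty_u\rangle|$ over unit vectors, attained at $u$.

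We have $|G_h(w)|\le(a+\eta)|w|+C_\eta$, and (F1) gives $\int|w|\,\mathrm d\nu\le1+\omega(\nu)/\sqrt d$. So if $\mathrm{KL}(\nu)>Md$,
$$\sqrt d\,\frac{|\langle h,\sigma_\nu\rangle|}{\omega(\nu)}\le a+\eta+\frac{C_\eta}{\sqrt M}.$$
The measure $\mathcal N(\sqrt M\,u,I_d/d)$ has relative entropy $Md/2$, and it shows that $\sqrt d\,[h]_M\ge a-\eta-C_\eta/\sqrt M$. Choosing $\eta$ small and then $M$ large proves (24). ∎

### C.3 Proof of Corollary 1

Proposition 1 does not involve $N$, so we may apply it with $\gamma$ replaced by $n$. By Lemma 1(1), we then have $h_*=P^\perp f_*$ and $V=V(0)$ for large $d$. The pair defining $f_{\rm GP}$ has objective $\frac12\mathbf y^\top(K+\tau)^{-1}\mathbf y$, which is at most $nV(0)+o_{\mathbb P}(n)$ by (18). Hence $\|f_{\rm GP}-Pf_*\|=o_{\mathbb P}(1)$, in agreement with Ghorbani et al. (2021).

Return to the original $\gamma$. Theorem 1 gives $\|\hat f-f_{\rm GP}\|=\|P^\perp f_*-h_*\|+o_{\mathbb P}(1)$, and the norm on the right is the stated distance. It vanishes when $[P^\perp f_*]\le t$. Otherwise, Lemma 1(1) shows that it is at least $\sqrt d\,([P^\perp f_*]-t)/L$. ∎

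## Appendix D: Proofs and details from Section 5

**Proof of Theorem 2.** We identify a function $\phi$ on $\mathbb R^{d_0}$ with $x\mapsto\phi(U^\top x)$. The law of any fixed number of orthonormal coordinates of $x$ has a density with respect to the standard Gaussian that is uniformly bounded for large $d$ and tends to one pointwise. Inner products of fixed functions in $L^2(\mathsf G)$ therefore converge to their Gaussian values.

We also have $\|P^\perp\phi-\mathsf P^\perp\phi\|\to0$. Indeed, the projection of $\phi$ onto the polynomials of degree at most $k$ is invariant under rotations that fix $U$. It is thus the projection onto the polynomials in $U^\top x$ of degree at most $k$, a fixed finite-dimensional space.

Put $V_\lambda=(\varsigma^2+2\langle h_\lambda,\varphi\rangle_{\mathsf G}-\|h_\lambda\|_{\mathsf G}^2)/(2\bar\kappa)$.

*Upper bound.* The measure $\nu=\mathcal N(Uv,s^2I_d/d)$ satisfies $\sigma_\nu=\bar\sigma_{v,s}$ and $\mathrm{KL}(\nu)=d\,I(v,s)$. Hence $t\,\omega(\nu)\to\lambda\sqrt{2I(v,s)}$. The duality (8) holds in $L^2(\mathsf G)$ with these atoms and limiting prices. For every $\epsilon>0$, it provides a fixed finite combination $g$ of such measures with $V(g)\le V_\lambda+\epsilon+o(1)$. By Lemma 1 and Proposition 2,
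$$V\le V_\lambda+o(1),\qquad J(\hat\nu,\hat\beta)\le nV_\lambda+o_{\mathbb P}(n).\tag{25}$$

*Lower bound.* We show that $\mathcal C$ contains a function within $o(1)$ of $h_\lambda$. For $\lambda=0$, take the zero function. For $\lambda>0$, put $h=P^\perp h_\lambda$. Since $t\sqrt d\to\lambda$, it suffices to prove
$$\limsup\sqrt d\,[h]\le\lambda.\tag{26}$$

For $w\in\mathbb R^d$, set $v=U^\top w$ and $s=|w-Uv|$. Let $\bar G(w)=\langle h_\lambda,\bar\sigma_{v,s}\rangle_{\mathsf G}$, which is the correlation of $h_\lambda$ with $\sigma_w$ under Gaussian inputs. The product of $h_\lambda$ with a generator of $\mathcal B$ depends on at most $d_0+2$ coordinates. So (7), Hölder's inequality and the density comparison above show that $G_h-\bar G$ is $o(1)$-Lipschitz.

Under $\pi$, the pair $(v,s)$ has density $s^{-d_0-1}e^{-dI(v,s)}/Z(d)$, where $Z(a)\asymp a^{-(d_0+1)/2}$ by Laplace's method. Thus $\int e^{(1-\epsilon)dI}\mathrm d\pi=Z(\epsilon d)/Z(d)$ is bounded, and (F2) gives
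$$(1-\epsilon)\,d\int I\,\mathrm d\nu\le\mathrm{KL}(\nu)+C_\epsilon .$$
Using $|\bar G|\le\lambda\sqrt{2I}$, $\int G_h\,\mathrm d\pi=0$ and (F1), we obtain for all $\nu$
$$\sqrt d\,|\langle h,\sigma_\nu\rangle|\le\Big(\frac\lambda{\sqrt{1-\epsilon}}+o(1)\Big)\,\omega(\nu)+C_\epsilon .$$
The last term is at most $\epsilon\,\omega(\nu)$ once $\mathrm{KL}(\nu)$ exceeds a constant $M_\epsilon$.

It remains to treat $\mathrm{KL}(\nu)\le M_\epsilon$. Under $\pi$, the variable $Y=\sqrt d\,G_h$ is uniformly sub-Gaussian by Lemma 1(1) and (4). It tends to zero in probability by Lemma 2(4). Hence $\log\int e^{zY}\mathrm d\pi\to0$ for every fixed $z$. By (F2), $|\int Y\mathrm d\nu|\le(M_\epsilon+o(1))/|z|$, and $|z|$ can be taken arbitrarily large. This proves (26).

*Conclusion.* The lower bound and (25) give $V=V_\lambda+o(1)$. Strong concavity of the right side of (8) then gives $\|h_*-h_\lambda\|\to0$. By (25), Proposition 1 applies to $(\hat\nu,\hat\beta)$, and the theorem follows. ∎

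**Proof of Corollary 2.** If $\gamma^2d/n^2\to\infty$, then $\gamma\ge\gamma_c$ for large $d$ by Lemma 1(1), and Corollary 1 applies.

Otherwise, pass to a subsequence along which $t\sqrt d\to\lambda<\infty$. Take $d_0=1$, $\varphi=M\sigma$ and $y=f_*(x)$. As $s\to0$, we have $\langle\mathsf P^\perp\sigma,\bar\sigma_{1,s}\rangle_{\mathsf G}\to\kappa>0$. So $\mathsf P^\perp\varphi\notin\mathsf C_\lambda$ for a large fixed $M$. Theorem 2 and $\|f_{\rm GP}-Pf_*\|=o_{\mathbb P}(1)$ give
$$\|\hat f-f_{\rm GP}\|\to\|\mathsf P^\perp\varphi-h_\lambda\|_{\mathsf G}>0.\qquad∎$$

**Proof of Corollary 3.** By passing to subsequences, we may assume $t\sqrt d\to\lambda\in[0,\infty]$. Put $\varphi^\perp=\mathsf P^\perp\sigma$, so that $\|\varphi^\perp\|^2_{\mathsf G}=\kappa$. If $\lambda=\infty$, Theorem 1 and Lemma 1(1) give the limiting risk $\kappa$.

Suppose $\lambda<\infty$, and write $\varrho=\sqrt{v^2+s^2}$. By homogeneity of the ReLU,
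$$|\langle\varphi^\perp,\bar\sigma_{v,s}\rangle_{\mathsf G}|=\varrho\,\Big|\sum_{j>\ell}\mu_j^2(v/\varrho)^j\Big|\le\kappa|v|\le\kappa\sqrt{2I(v,s)} .$$
Hence $\min\{1,\lambda/\kappa\}\,\varphi^\perp\in\mathsf C_\lambda$.

Conversely, taking $s=1$ and $v\to\infty$ shows that $\mathsf C_\lambda$ lies in the half-space $\{h:\langle h,\varphi^\perp\rangle_{\mathsf G}\le\lambda\}$. The projection of $\varphi^\perp$ onto this half-space is $\min\{1,\lambda/\kappa\}\,\varphi^\perp$, which must therefore equal $h_\lambda$. Theorem 2 gives the limiting risk $\kappa\min\{1,\lambda^2/\kappa^2\}$, as claimed. ∎
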